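\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}

\title{Second-order random directions stochastic approximation\\ at nondifferentiable minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate the minimizer of a convex function from $n$ noisy function values, when the function may have kinks of unknown location and shape at the minimizer. Existing guarantees give an error of order $n^{-1/4}$. We show that the optimal rate $n^{-(\beta-1)/(2\beta)}$ for $\beta$ times differentiable objectives remains attainable, up to logarithms, whenever the \emph{convex conjugate} is $\beta$ times continuously differentiable near zero. For almost every linear tilt of a semialgebraic convex Lipschitz objective we obtain the rate $n^{-1/2}$, up to logarithms. When the minimizer lies on a regular active manifold, the logarithms disappear and our estimate is asymptotically normal, with explicit mean and covariance. The limit law lives on the tangent space of the manifold, which the algorithm identifies by itself. The main tool is a Newton version of random directions stochastic approximation (RDSA), with three measurements per iteration, in which the Hessian estimate also shapes the perturbations. We prove a fast convergence rate for this scheme on every convex Lipschitz function that has a minimizer.
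\end{abstract}

\section{Introduction}

In simulation optimization, the performance of a system can only be measured with noise. The problem is to
\begin{equation}\label{eq:pb}
\text{find } x^*=\arg\min_{x\in\R^N}f(x)
\end{equation}
from $n$ noisy values of $f$ at points of our choice. We measure accuracy by the distance to $x^*$.

The classical methods descend along a difference estimate of the gradient. The differences are taken along coordinates \cite{kw}, random directions \cite{kc} or simultaneous perturbations \cite{spall92}, and a Newton version was introduced in \cite{spall00}. In \cite{pbfm}, Prashanth, Bhatnagar, Fu and Marcus give a Newton RDSA scheme that obtains both the gradient and the Hessian from three measurements. They prove asymptotic normality at rate $n^{-1/3}$ and compare algorithms by their asymptotic mean square error (AMSE). With $\beta$ derivatives the optimal rate is $n^{-(\beta-1)/(2\beta)}$ \cite{fabian,chen,pt,dippon}. Its dependence on the dimension and on the Hessian is studied in \cite{akhavan,yu,zhang,hessdep}. All of these rate results need $f$ to be smooth around $x^*$.

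Many objectives are not smooth there. Examples are the worst of several expected costs, an exact penalty and a largest eigenvalue. Their minimizers typically lie on a kink, and a black box does not reveal where the kinks are. A kink changes the bias of a difference estimate. For $f(x)=|x^1|-x^1/2+\sqrt{1+(x^2)^2}$ and i.i.d.\ centered perturbations of standard deviation $\delta$, the mean of the RDSA gradient estimate vanishes only where $x^1\ge\delta/2$. On a smooth objective the displacement is $O(\delta^2)$.

For general convex objectives, the methods of \cite{agarwal,lg,fokkema} reach an error of order $n^{-1/2}$ in function value, up to logarithms; see \cite{carpentier,cubic} for recent refinements. Under quadratic growth this locates $x^*$ to within about $n^{-1/4}$. The function value rate cannot be improved over all strongly convex functions \cite{shamir}. Much more is known when noisy \emph{subgradients} are available. In \cite{dr,ddj}, asymptotic normality at the smooth rate is proved for minimizers that lie on an active manifold. We are not aware of a counterpart for function values, or of any rate better than $n^{-1/4}$ for this class.

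This paper supplies that counterpart. The relevant smoothness is that of the conjugate
\[
V(p)=\sup_x\{p\T x-f(x)\},\qquad\text{which satisfies}\qquad x^*=\nabla V(0).
\]
Kinks of $f$ correspond to flat directions of $V$, so $V$ can be smooth when $f$ is not. Table~\ref{tab} lists the rates.

\begin{table}[h]
\centering
\caption{Error in $x^*$ for a convex objective that may be nondifferentiable at $x^*$.}\label{tab}
\begin{tabular}{l|c|c}
\textbf{Hypothesis}&\textbf{From \cite{agarwal,lg,fokkema}}&\textbf{This paper}\\\hline
$V$ is $C^\beta$ near $0$&$\tilde O(n^{-1/4})$&$\tilde O(n^{-(\beta-1)/(2\beta)})$\\
Regular $C^\beta$ active manifold&$\tilde O(n^{-1/4})$&$n^{-(\beta-1)/(2\beta)}$, normal limit\\
Semialgebraic, almost every tilt&$\tilde O(n^{-1/4})$&$\tilde O(n^{-1/2})$
\end{tabular}
\end{table}

Our contributions are the following.

\paragraph{Newton method without a Hessian.}
We let the three-measurement Hessian estimate shape the perturbations. The resulting scheme minimizes a smoothed objective, with smoothing error $O(1/t)$, to accuracy $\tilde O(t/n)$ (Theorem~\ref{th:newton}). This holds for every convex Lipschitz $f$ with a minimizer, with no assumption on the trajectory.

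\paragraph{Identification of the kinks.}
If $x^*$ lies on a regular active manifold, the Hessian estimate reveals its dimension and tangent space. The Newton iterate itself has error $\tilde O(n^{-1/3})$ (Theorem~\ref{th:ident}).

\paragraph{Rates and asymptotic normality.}
We use the Newton scheme to measure $V$, and we take differences of $V$ in place of differences of $f$. This gives the rates in Table~\ref{tab} (Theorem~\ref{th:rates}). Our main result, Theorem~\ref{th:clt}, gives the limit law and the AMSE. The directions in which $f$ has kinks contribute nothing to the AMSE, and the rate is optimal (Proposition~\ref{pr:lower}).

\medskip
Several ingredients come from elsewhere. Gaussian sampling shaped by Hessian estimates is used in \cite{lg,fokkema}. Our smoothed objective is the Gaussian variational objective, whose convexity is noted in \cite{cb} and whose link to Newton's method is described in \cite{kr}. The multiplicative update resembles that of \cite{xnes}, and we follow the path of minimizers as interior-point methods do \cite{nn}. Recovering an optimizer by differentiating the optimal value is a known reduction between oracles \cite{lsv}.

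Section~\ref{sec:newton} presents the Newton scheme. Section~\ref{sec:dual} presents the estimate of $x^*$ and its asymptotic theory, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{Second-order RDSA with shaped perturbations}\label{sec:newton}

A \emph{state} is a pair $\theta=(x,A)$, where $x\in\R^N$ and $A$ is an invertible matrix. An \emph{increment} is a pair $\Delta=(m,B)$, where $m\in\R^N$ and $B$ is symmetric. We put $\|\Delta\|^2=\|m\|^2+\|B\|_F^2$ and, when $I+B\succ0$,
\[
\theta\oplus\Delta=\big(x+Am,\;A(I+B)\big).
\]
The inputs of the scheme are a number of iterations $n$ and a parameter $t\ge1$. Set
\[
\ell=\log n,\qquad a=\ell^8/n,\qquad t_j=(1+t)^{\min(1,\,2j/n)}-1,\qquad \theta_0=(0,I).
\]
For $j=0,\dots,n-1$, the state $\theta_j=(x_j,A_j)$ is updated by
\begin{equation}\label{eq:rec}
\theta_{j+1}=\theta_j\oplus(-aG_j),
\end{equation}
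with $G_j$ defined below. The update is skipped if $a\|G_j\|>1/2$. The scheme returns $\theta_n$ and the orthogonal projection $P_n$ onto the span of the eigenvectors of $A_nA_n\T$ with eigenvalue above $(\ell/t)^2$.

\subsection{Gradient and Hessian estimates}

Draw a fresh $d_j\sim\mathcal N(0,I)$. Let $y_j$ and $y_j^\pm$ be measurements at $x_j$ and $x_j\pm A_jd_j$. Define
\begin{equation}\label{eq:G}
G_j=\Big(t_j\,d_j\frac{y_j^+-y_j^-}{2}+A_j\T x_j,\;\;
t_j\,(d_jd_j\T-I)\frac{y_j^++y_j^--2y_j}{2}+A_j\T A_j-I\Big).
\end{equation}

\begin{remark}[\textbf{Relation to \cite{pbfm}}]
Suppose $t_j=t$, and write $\overline H_j=(tA_jA_j\T)^{-1}$. The first component of \eqref{eq:rec} is a Newton step on $f+\|\cdot\|^2/(2t)$ with matrix $\overline H_j$. To first order in $a$, the second component averages a three-measurement Hessian estimate into $\overline H_j$. The essential change from \cite{pbfm} is that the perturbation has covariance $\overline H_j^{-1}/t$, which need not be a multiple of $I$.
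\end{remark}

Let $Z\sim\mathcal N(0,I)$ and $X_\theta=x+AZ$. The scheme seeks the minimum of
\[
\Phi_t(\theta)=t\,\E f(X_\theta)+K(\theta),\qquad
K(\theta)=\tfrac12\big(\|x\|^2+\|A\|_F^2-N\big)-\log|\det A|\;\ge0 .
\]
We write $\Lambda_t(\theta)=\Phi_t(\theta)-\inf\Phi_t$. For a given $\theta$ and $t$ we also use
\[
\varphi(\Delta)=\Phi_t(\theta\oplus\Delta),\qquad h(z)=tf(x+Az)+\tfrac12\|x+Az\|^2 .
\]
Up to a constant, $\varphi(m,B)=\E h(m+(I+B)Z)-\log\det(I+B)$, so $\varphi$ is smooth and convex. The value $\Phi_t(\theta)$ depends only on the law of $X_\theta$, and every nondegenerate Gaussian law is that of some $X_{\theta\oplus\Delta}$. Hence $\inf\varphi=\inf\Phi_t$.

\subsection{Main results}

The first two assumptions are in force throughout.
\begin{description}
\item[(A1)] $f:\R^N\to\R$ is convex and $L$-Lipschitz, and has a minimizer $x^*$ with $\|x^*\|\le R$.
\item[(A2)] A measurement at $x$ returns $f(x)+\xi$. Conditionally on everything drawn or observed before, including $x$, we have $\E\xi=0$ and $\E e^{\lambda\xi}\le\exp(\lambda^2\sigma_0^2(1+\|x\|)^2/2)$ for all $\lambda\in\R$.
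\end{description}
The third is used only where stated.
\begin{description}
\item[(A3)] There are integers $0\le k\le N$ and $\beta\ge3$, and a local $C^\beta$ diffeomorphism $\Psi$ from $\R^k\times\R^{N-k}$ to $\R^N$ with $\Psi(0)=x^*$, such that near $0$
\[
f(\Psi(u,w))=g(u)+s(u,w).
\]
Here $g$ is $C^\beta$ with $\nabla^2g(0)\succ0$ and, for some positive constants $c,C$,
\[
s(u,0)=0,\qquad s(u,w)\ge c\|w\|,\qquad |s(u,w)-s(u',w)|\le C\|u-u'\|\,\|w\| .
\]
\end{description}
We call $\{\Psi(u,0)\}$ the \emph{active manifold} and write $P$ for the orthogonal projection onto its tangent space at $x^*$. Assumption (A3) is a coordinate form of the conditions used in \cite{lewis,ddj}. It holds in the following cases.
\begin{itemize}
\item $f$ is $C^\beta$ near $x^*$ with an invertible Hessian. Here $k=N$, which is the setting of \cite{pbfm}.
\item Near $x^*$, $f=\max_{i\le r}f_i$ with $C^\beta$ pieces that are all active at $x^*$. Their gradients are affinely independent, $\sum_i\lambda_i\nabla f_i(x^*)=0$ for positive weights with sum one, and $\sum_i\lambda_i\nabla^2f_i(x^*)$ is positive definite on the tangent space of $\{f_1=\dots=f_r\}$. To check (A3), take $w_i=f_i-f_r$ for $i<r$ and write $f=\sum_i\lambda_if_i+[\max(w_1,\dots,w_{r-1},0)-\sum_{i<r}\lambda_iw_i]$.
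\item $f$ is a generic semialgebraic objective, in the sense of the next proposition. This is essentially known \cite{dil,bhs}, and Appendix~\ref{app:tilt} derives it in the form we need.
\end{itemize}

\begin{proposition}[\textbf{Genericity}]\label{pr:gen}
Let $f$ be convex, Lipschitz and semialgebraic. For almost every $p$ such that $f(x)-p\T x$ has a minimizer, this function satisfies (A3) for every $\beta$.
\end{proposition}

The algorithms do not use $L$, $R$, $\sigma_0$, $k$ or $\Psi$. Below, $c$ and $C$ are positive constants that depend on $N$ and on the data in the assumptions in force, but not on $n$, $t$ or $\theta$. All statements are for sufficiently large $n$. We put $e(x)=f(x)-f(x^*)$, and $\F_j$ denotes the history before $d_j$ is drawn.

\begin{lemma}[\textbf{Unbiasedness}]\label{le:unb}
$\E[G_j\mid\F_j]=\nabla\varphi(0)$, where $\varphi$ is formed from $\theta_j$ and $t_j$. Moreover, for every $t\ge0$ the function $\Phi_t$ has a minimizer, and every minimizer $\theta^\circ=(x^\circ,A^\circ)$ satisfies
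\begin{equation}\label{eq:energy}
t\,\E e(X_{\theta^\circ})+\tfrac12\big(\|x^\circ\|^2+\|A^\circ\|_F^2\big)\le N+\tfrac12R^2 .
\end{equation}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\nabla\varphi(0)=(\E[Zh(Z)],\,S-I)$, where
\[
S=\E[(ZZ\T-I)h(Z)]=\E[\nabla h(Z)Z\T].
\]
The quadratic part of $h$ contributes $A\T x$ to $\E[Zh(Z)]$ and $A\T A$ to $S$. The first claim now follows from (A2), the symmetry of $Z$ and $\E[ZZ\T-I]=0$.

A minimizer exists because $f$ is bounded below and $K$ has compact sublevel sets. At a minimizer, $\E\nabla h(Z)=0$ and $\E[Z\T\nabla h(Z)]=N$. By convexity, for every $z$,
\[
h(z)\ge\E\big[h(Z)+\nabla h(Z)\T(z-Z)\big]=\E h(Z)-N .
\]
Choosing $z$ with $x^\circ+A^\circ z=x^*$ gives \eqref{eq:energy}.
\end{proof}

The next lemma replaces the usual hypotheses on the derivatives of $f$. Near its minimum, $\varphi$ is well conditioned for every convex Lipschitz $f$.

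\begin{lemma}[\textbf{Curvature}]\label{le:curv}
There is $r=c/\ell$ such that, for all $\theta$, all $0\le t\le n$ and all $\|\Delta\|\le r$,
\[
\nabla^2\varphi(\Delta)\preceq C\ell\,(1+\|\nabla\varphi(0)\|)\,I .
\]
If in addition $\|\nabla\varphi(0)\|\le1/4$, then $\nabla^2\varphi(\Delta)\succeq(c/\ell)I$.
\end{lemma}

\begin{proof}
Let $\mathsf H$ be the distributional Hessian of $h$, a measure with positive semidefinite values. Let $\gamma_\Delta$ be the density of $m+(I+B)Z$. For a direction $\Delta'=(m',B')$ put $b(z)=m'+B'(I+B)^{-1}(z-m)$. Then $S=\int\gamma_0\,d\mathsf H$ and
\begin{equation}\label{eq:hess}
\nabla^2\varphi(\Delta)[\Delta',\Delta']=\int\gamma_\Delta(z)\,b(z)\T\mathsf H(dz)\,b(z)+\tr\big[((I+B)^{-1}B')^2\big].
\end{equation}
For smooth $f$ these identities follow by differentiating under the expectation, and in general by mollification. For $\|\Delta\|\le1/4$, the trace term lies between $\|B'\|_F^2/2$ and $2\|B'\|_F^2$.

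We first bound the tail of the integral. The Laplacian of an $M$-Lipschitz convex function gives mass at most $CM$ to a unit ball, by integration by parts against a cutoff. Since $A\T A\preceq S$, the measure $\tr\mathsf H$ therefore gives each unit ball mass at most
\[
C(t\|A\|+\|A\|^2)\le Cn(1+\tr S).
\]
Also $\gamma_\Delta(z)\le Ce^{-\|z\|^2/8}$ for $\|\Delta\|\le1/4$. With $\rho=5\sqrt\ell$, it follows that
\begin{equation}\label{eq:tail}
\int_{\|z\|>\rho}(1+\|z\|^2)\gamma_\Delta(z)\tr\mathsf H(dz)\le(1+\tr S)/n .
\end{equation}
On the ball $\|z\|\le\rho$ we have $|\log(\gamma_\Delta/\gamma_0)|\le C\ell\|\Delta\|$. Choose $r=c/\ell$ so that $1/2\le\gamma_\Delta/\gamma_0\le2$ there. On the same ball, $\|b-m'\|^2\le C\ell\|B'\|_F^2$. The upper bound follows from these facts, \eqref{eq:tail} and $\tr S\le C(1+\|\nabla\varphi(0)\|)$.

Now let $\|\nabla\varphi(0)\|\le1/4$. Then $\tr S\le2N$, and \eqref{eq:tail} gives $\int_{\|z\|\le\rho}\gamma_0\,d\mathsf H\succeq I/2$. For $H\succeq0$ we have
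\[
b\T Hb\ge\tfrac12(m')\T Hm'-(b-m')\T H(b-m').
\]
Hence the integral in \eqref{eq:hess} is at least $\|m'\|^2/8-C_1\ell\|B'\|_F^2$, for some $C_1\ge1$. Being nonnegative, the integral is also at least $1/(4C_1\ell)$ times this quantity. Adding the trace term proves the lower bound.
\end{proof}

\begin{lemma}[\textbf{States near the minimum}]\label{le:near}
There is $b_n=c\,\ell^{-5}$ such that the following hold whenever $0\le t\le n$ and $\Lambda_t(\theta)\le2b_n$.
\begin{enumerate}
\item[(i)] $\|\nabla\varphi(0)\|\le1/4$ and $\Lambda_t(\theta)\le C\ell\|\nabla\varphi(0)\|^2$. Also $\varphi$ has a minimizer $\Delta^\circ$ with $\|\Delta^\circ\|^2\le C\ell\Lambda_t(\theta)$.
\item[(ii)] $\|x\|+\|A\|\le C$ and $\E e(X_\theta)\le C/(1+t)$.
\item[(iii)] If $t\ge1$, $\|y\|\le R+1$ and $e(y)\le1/t$, then $\|A^{-1}(y-x)\|\le C\ell^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nu=\|\nabla\varphi(0)\|$. By Lemma~\ref{le:curv}, a gradient step with step-size $c/(\ell(1+\nu))$ shows that $\Lambda_t(\theta)\ge c\nu^2/(\ell(1+\nu))$. Thus $\nu\le C\sqrt{\ell b_n}$. This is an arbitrarily small multiple of $\ell^{-2}$ if the constant in $b_n$ is small.

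In particular $\varphi$ is $(c/\ell)$-strongly convex on $\|\Delta\|\le r$. This gives
\begin{equation}\label{eq:grow}
\varphi(\Delta)-\varphi(0)\ge c\|\Delta\|/\ell^2
\end{equation}
for $\|\Delta\|=r$, and by convexity for all $\|\Delta\|\ge r$ in the domain of $\varphi$. The minimum is therefore attained inside the ball, and (i) follows from strong convexity.

For (ii), apply \eqref{eq:energy} to $\theta^\circ=\theta\oplus\Delta^\circ$. Since $\|\Delta^\circ\|\le r$, both $x$ and $A$ are bounded and $|K(\theta)-K(\theta^\circ)|\le C$. Hence
\[
t\,\E e(X_\theta)=t\,\E e(X_{\theta^\circ})+\Lambda_t(\theta)+K(\theta^\circ)-K(\theta)\le C .
\]
The Lipschitz property also gives $\E e(X_\theta)\le C$.

For (iii), assume without loss of generality that $f(x^*)=0$. Then $\Phi_t(\theta)\ge0$ and $\Phi_t(y,I/t)\le C\ell$. The state $(y,I/t)$ has the same Gaussian law as $\theta\oplus\Delta$ for some $\Delta$ with $m=A^{-1}(y-x)$. Now apply \eqref{eq:grow}.
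\end{proof}

\begin{theorem}[\textbf{Convergence without smoothness}]\label{th:newton}
Let $1\le t\le\sqrt n\,\ell^{-10}$. With probability at least $1-n^{-4}$,
\begin{equation}\label{eq:fast}
\Lambda_t(\theta_n)\le C\ell^{14}\,t^2/n\le b_n .
\end{equation}
On this event, $f(x_n)-f(x^*)\le C/t$ and $\|(I-P_n)(x_n-x^*)\|\le C\ell^4/t$.
\end{theorem}

\begin{proof}
The bound \eqref{eq:fast} is proved in Appendix~\ref{app:newton}. The second claim follows from Lemma~\ref{le:near}(ii) and Jensen's inequality. The third follows from Lemma~\ref{le:near}(iii) with $y=x^*$, because $\|(I-P_n)A_n\|\le\ell/t$.
\end{proof}

To control the bias caused by smoothing, we compare nearby tilts of $f$. Define
\[
e_p(x)=f(x)-p\T x+V(p)\ge0,\qquad W_t(p)=\min_\theta\{t\,\E e_p(X_\theta)+K(\theta)\}.
\]
The quantity $W_t(p)$ typically grows like $\log t$. Under (A3), however, its dependence on $p$ is controlled uniformly in $t$.

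\begin{lemma}[\textbf{Effect of a tilt}]\label{le:tilt}
Assume (A3).
\begin{enumerate}
\item[(i)] $V$ is $C^\beta$ near $0$ and $\nabla V(0)=x^*$. Also $v\T\nabla^2V(0)v>0$ for every $v\neq0$ with $Pv=v$.
\item[(ii)] For all $v$, $e(x^*+v)\ge c\min(\|v\|^2,\|v\|)$ and $e(x^*+v)\ge c\|(I-P)v\|$. For small $v$ with $Pv=v$, $e(x^*+v)\le C\|v\|^2$.
\item[(iii)] $|W_t(p)-W_t(0)|\le C\|p\|$ for all $\|p\|\le c$ and all $t\ge0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tilt}. For (iii), it shows that a small tilt acts on $e$ as an affine change of variables, up to a relative error $O(\|p\|)$. Affine maps preserve the family of all Gaussian laws, and this is where shaping the perturbations is needed.

\begin{theorem}[\textbf{Identification}]\label{th:ident}
Assume (A3) and $n^{1/4}\le t\le\sqrt n\,\ell^{-10}$. On the event \eqref{eq:fast}, $P_n$ has rank $k$ and
\[
\|P_n-P\|\le C\ell^4/\sqrt t,\qquad
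\|x_n-x^*\|\le C\big(1/t+\ell^{15/2}\sqrt{t/n}\big).
\]
In particular, $t=n^{1/3}\ell^{-5}$ gives $\|x_n-x^*\|\le C\ell^5n^{-1/3}$.
\end{theorem}

\begin{proof}
Since $X_{\theta_n}$ is Gaussian, Lemmas~\ref{le:near}(ii) and \ref{le:tilt}(ii) give $\|A_n\|\le C/\sqrt t$ and $\|(I-P)A_n\|\le C/t$. So at most $k$ singular values of $A_n$ exceed $\ell/t$, and $P_n$ has rank at most $k$.

Let $Pv=v$ and $\|v\|=c/\sqrt t$, so that $e(x^*+v)\le1/t$. Applying Lemma~\ref{le:near}(iii) to $x^*$ and $x^*+v$ gives $\|A_n^{-1}v\|\le C\ell^3$. Hence $\|(I-P_n)v\|\le C\ell^4/t$, that is,
\[
\|(I-P_n)P\|\le C\ell^4/\sqrt t<1 .
\]
Thus $P_n$ has rank exactly $k$. For orthogonal projections of equal rank, $\|P_n-P\|=\|(I-P_n)P\|$.

Let $(x^\circ,A^\circ)=\theta_n\oplus\Delta^\circ$. By Lemma~\ref{le:near}(i),
\[
\|x_n-x^\circ\|\le\|A_n\|\,\|\Delta^\circ\|\le C\ell^{15/2}\sqrt{t/n}.
\]
Using $(x^\circ,A^\circ)$ as a candidate in the definition of $W_t(p)$ gives
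\[
W_t(p)\le W_t(0)+t\,\big(V(p)-V(0)-p\T x^\circ\big).
\]
By Lemma~\ref{le:tilt}(i) and (iii), $p\T(x^\circ-x^*)\le C\|p\|/t+o(\|p\|)$ as $p\to0$. Therefore $\|x^\circ-x^*\|\le C/t$.
\end{proof}

\section{Perturbing the slope}\label{sec:dual}

We now estimate $x^*=\nabla V(0)$ by differences of $V$. A measurement of $f$ is also a measurement of $f(x)-p\T x$ for any known $p$, so the scheme \eqref{eq:rec} can be run on tilted objectives.

\subsection{Estimate of the minimizer}

A \emph{stencil of order $\beta$} consists of nodes $q_i\in\R^N$, weights $\omega_i\in\R^N$ and fractions $\pi_i>0$ with sum one, for $i=1,\dots,J$. We require that
\[
\sum_i\omega_iQ(q_i)=\nabla Q(0)\quad\text{for every polynomial $Q$ of degree less than $\beta$}.
\]
In particular $\sum_i\omega_i=0$.

In this section $n$ is the total number of \emph{measurements}. Given a stencil and $\delta>0$, set
\[
\ell=\log n,\qquad t=\sqrt n\,\ell^{-16},\qquad n'=\lfloor n/(J\ell)\rfloor,\qquad n_i=\lfloor\pi_i(n-3(J+1)n')\rfloor .
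\]
\begin{enumerate}
\item Run \eqref{eq:rec} on $f$ with inputs $(n',t)$. Call the final point $\bar x$ and the projection $\widehat P$.
\item For each $i$, put $p_i=\delta\widehat Pq_i$ and run \eqref{eq:rec} on $f(x)-p_i\T x$ with inputs $(n',t)$. Call the final state $\theta^i=(x^i,A^i)$.
\item For each $i$, measure $f$ at $n_i$ independent draws of $X_{\theta^i}$. Let $\overline Y_i$ be the average, and put
\[
\widehat V_i=p_i\T x^i-\overline Y_i-K(\theta^i)/t .
\]
\item Return the projection $\widehat x_n$, onto the ball of radius $\ell$ about the origin, of
\[
\widetilde x_n=(I-\widehat P)\bar x+\frac1\delta\,\widehat P\sum_i\omega_i\widehat V_i .
\]
\end{enumerate}
The Newton runs use at most $6n/\ell$ measurements, a vanishing share of the budget.

\subsection{Main results}

We use the following assumptions where stated.
\begin{description}
\item[(C1)] $V$ is finite and $C^\beta$ in a neighborhood of $0$, for an integer $\beta\ge2$.
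\item[(C2)] The conditional variance of the noise at $x$ is a function $\sigma^2(x)$ that is continuous at $x^*$. We write $\sigma^2=\sigma^2(x^*)$.
\end{description}
By Lemma~\ref{le:tilt}, (A3) implies (C1). Assumption (C1) is more general, since it involves no manifold. For a fixed stencil and a fixed $\delta_0>0$, constants may also depend on these.

\begin{theorem}[\textbf{Rates from a smooth conjugate}]\label{th:rates}\leavevmode
\begin{enumerate}
\item[(i)] Assume (C1). With a fixed stencil of order $\beta$ and $\delta=\delta_0n^{-1/(2\beta)}$,
\[
\big(\E\|\widehat x_n-x^*\|^2\big)^{1/2}\le C\ell^{17}\,n^{-(\beta-1)/(2\beta)} .
\]
\item[(ii)] There is a choice of stencil and $\delta$, depending only on $n$ and $N$, such that
\[
\big(\E\|\widehat x_n-x^*\|^2\big)^{1/2}\le C\ell^{20}\,n^{-1/2}
\]
whenever $V$ is real analytic at $0$, with $C$ depending on $f$. If $f$ is semialgebraic, this applies to $f(x)-p\T x$ for almost every $p$ for which a minimizer exists.
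\end{enumerate}
\end{theorem}

\begin{proof}
For small $p$, the function $f(x)-p\T x$ has the minimizer $\nabla V(p)$, so it satisfies (A1) with uniform constants. Also $t\le\sqrt{n'}(\log n')^{-10}$. Let $\mathcal G$ be the event that \eqref{eq:fast} holds in all $J+1$ runs. By Theorem~\ref{th:newton}, its complement has probability at most $n^{-3}$, and so contributes at most $C\ell^2n^{-3}$ to the mean square error. The final projection does not increase the error. It therefore suffices to study $\widetilde x_n$ on $\mathcal G$.

Let $\Lambda^i$ be the final value of $\Lambda_t$ in the $i$th tilted run. Let $\varepsilon_i$ be $\overline Y_i$ minus its conditional mean given Steps 1 and 2. By the definition of $W_t$,
\[
\widehat V_i=V(p_i)-\frac{W_t(p_i)+\Lambda^i}{t}-\varepsilon_i .
\]
Hence $\widetilde x_n-x^*=E_1+E_2-E_3-E_4$, where
\begin{align*}
E_1&=(I-\widehat P)(\bar x-x^*),&
E_2&=\widehat P\Big[\frac1\delta\sum_i\omega_iV(\delta\widehat Pq_i)-\nabla V(0)\Big],\\
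E_3&=\frac1{t\delta}\widehat P\sum_i\omega_i\big(W_t(p_i)+\Lambda^i\big),&
E_4&=\frac1\delta\widehat P\sum_i\omega_i\varepsilon_i .
\end{align*}
The candidate $(\nabla V(p),I/t)$ shows that $0\le W_t(p)\le C\ell$. On $\mathcal G$ we have $\Lambda^i\le1$, and the states $\theta^i$ are bounded by Lemma~\ref{le:near}(ii). The centered measurements of Step 3 are thus martingale differences with bounded variances. Together with Theorem~\ref{th:newton}, this gives, on $\mathcal G$,
\begin{equation}\label{eq:terms}
\|E_1\|\le\frac{C\ell^4}{t},\qquad
\|E_3\|\le\frac{C\ell}{t\delta}\sum_i\|\omega_i\|,\qquad
\E\big[\|E_4\|^2\mathbf 1_{\mathcal G}\big]\le\frac{C}{n\delta^2}\sum_i\frac{\|\omega_i\|^2}{\pi_i}.
\end{equation}
The stencil is exact on the Taylor polynomial of degree $\beta-1$ of $q\mapsto V(\delta\widehat Pq)$, so $\|E_2\|\le C\delta^{\beta-1}$. This proves (i).

For (ii), let $M=\lceil\ell\rceil$ and $\delta=\ell^{-2}$. On each coordinate axis use the central difference formula
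\[
Q'(0)=\sum_{j=1}^Mc_j\big(Q(j)-Q(-j)\big),\qquad c_j=\frac{(-1)^{j+1}(M!)^2}{j\,(M-j)!\,(M+j)!},
\]
which is exact up to degree $2M$. Thus $J=2NM$, and we take $\pi_i=1/J$. Since $|c_j|\le1/j$, we have $\sum_i\|\omega_i\|\le C\log\ell$ and $\sum_i\|\omega_i\|^2\le C$. All tilts satisfy $\|p_i\|\le2/\ell$, so analyticity bounds each Taylor remainder by $C(C/\ell)^{2M+1}\le1/n$. The constants in \eqref{eq:terms} do not depend on the stencil, and the stated bound follows.

Finally, if $f$ is semialgebraic then so is $V$. The boundary of its convex domain is a null set. In the interior, $V$ is analytic outside a closed null set \cite{bcr}.
\end{proof}

\begin{theorem}[\textbf{Asymptotic normality}]\label{th:clt}
Assume (A3) and (C2). Use a fixed stencil of order $\beta$ and $\delta=\delta_0n^{-1/(2\beta)}$. Then
\[
n^{(\beta-1)/(2\beta)}(\widehat x_n-x^*)\xrightarrow{\ dist\ }\mathcal N(\mu,\Omega),\qquad
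n^{(\beta-1)/\beta}\,\E\|\widehat x_n-x^*\|^2\to\|\mu\|^2+\tr\Omega,
\]
where
\[
\mu=\frac{\delta_0^{\beta-1}}{\beta!}\sum_iP\omega_i\,\nabla^\beta V(0)[Pq_i,\dots,Pq_i],\qquad
\Omega=\frac{\sigma^2}{\delta_0^2}\sum_i\frac{P\omega_i\omega_i\T P}{\pi_i}.
\]
\end{theorem}

\begin{proof}
Put $r_n=n^{(\beta-1)/(2\beta)}=\sqrt n\,\delta/\delta_0$ and use the decomposition above. All bounds below hold uniformly on $\mathcal G$.

By Theorem~\ref{th:ident}, $\widehat P\to P$. By \eqref{eq:terms}, $r_nE_1\to0$. Taylor's formula and the continuity of $\nabla^\beta V$ give $r_nE_2\to\mu$.

Since $\sum_i\omega_i=0$, we may replace $W_t(p_i)$ in $E_3$ by $W_t(p_i)-W_t(0)$. This difference is $O(\delta)$ by Lemma~\ref{le:tilt}(iii). By \eqref{eq:fast}, $\Lambda^i\le C\ell^{15}t^2/n$. Therefore
\[
r_n\|E_3\|\le Cr_n/t+C\ell^{15}t/\sqrt n\le C\ell^{16}n^{-1/(2\beta)}+C/\ell\to0 .
\]

It remains to treat $E_4$, conditionally on Steps 1 and 2. Lemma~\ref{le:near}(ii) gives $\E e_{p_i}(X_{\theta^i})\le C/t$. As $p_i\to0$ and $\theta^i$ is bounded, $\E e(X_{\theta^i})\to0$. By Lemma~\ref{le:tilt}(ii), $x^i\to x^*$ and $A^i\to0$. The centered measurements in batch $i$ thus have conditional variance
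\[
\operatorname{Var}f(X_{\theta^i})+\E\,\sigma^2(X_{\theta^i})\to\sigma^2,
\]
and their conditional fourth moments are bounded by (A1) and (A2). Since $n_i/n\to\pi_i$, the martingale central limit theorem under Lyapunov's condition gives $r_nE_4\to\mathcal N(0,\Omega)$ in distribution. The same computation shows that $r_nE_4$ has conditional mean zero and conditional covariance tending to $\Omega$.

The final projection is inactive with probability tending to one, which proves the limit law. The moment computation shows that the limit superior of the scaled mean square error is at most $\|\mu\|^2+\tr\Omega$. The limit law gives the matching limit inferior.
\end{proof}

\begin{remark}[\textbf{Role of the Newton scheme}]
Bounds like those of Theorem~\ref{th:rates} also follow if $\widehat P=I$ and each $V(p_i)$ is estimated with any convex optimizer of error $\tilde O(n^{-1/2})$. Such a guarantee is too weak for Theorem~\ref{th:clt}, because it allows an optimization error larger than the sampling error. Our scheme splits the optimization error into two parts. The smoothing part $W_t/t$ cancels between tilts, and the remaining part $\Lambda^i/t$ is $o(n^{-1/2})$ by \eqref{eq:fast}.
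\end{remark}

\subsection{(Asymptotic) convergence rates}

\paragraph{Comparison with the smooth AMSE.}
Let $d$ have finite support and $\E[dd\T]=I$. The normalized asymmetric Bernoulli law of \cite{pbfm} is one example. For each atom $d$ of mass $\varpi$, take the nodes $\pm d$, the weights $\pm\varpi d/2$ and the fractions $\varpi/2$. This is a stencil of order three. Theorem~\ref{th:clt} gives the rate $n^{-1/3}$ and
\[
\mathrm{AMSE}=\frac{\delta_0^4}{36}\Big\|\E\big[Pd\;\nabla^3V(0)[Pd,Pd,Pd]\big]\Big\|^2+\frac{k\sigma^2}{\delta_0^2}.
\]
Both terms involve only tangent directions, and the variance is proportional to $k$ whatever the value of $N$.

For comparison, suppose that $f$ is smooth with Hessian $H$ at $x^*$. Multiply the nodes by $H$ and the weights by $H^{-1}$. Since $\nabla^3V(0)[Hd,Hd,Hd]=-\nabla^3f(x^*)[d,d,d]$, we obtain
\[
\mu=-\frac{\delta_0^2}{6}H^{-1}\E\big[d\,\nabla^3f(x^*)[d,d,d]\big],\qquad\Omega=\frac{\sigma^2}{\delta_0^2}H^{-2}.
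\]
These have the familiar form of the bias and covariance of Newton RDSA.

\paragraph{Optimality of the rate.}
The two-point argument of \cite{chen,pt} also works around a nonsmooth objective.

\begin{proposition}[\textbf{Lower bound}]\label{pr:lower}
Let $f$ satisfy (A3) with $k\ge1$ and be strongly convex near $x^*$. Let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and fix $\eta>0$. For every algorithm that uses $n$ measurements, there is a convex $\tilde f$ with $\|\tilde f-f\|_{C^\beta}\le\eta$ on which its mean square error is at least $c\,n^{-(\beta-1)/\beta}$. The constant $c>0$ does not depend on $n$ or on the algorithm.
\end{proposition}

\begin{proof}
Let $v=Pv$ be a unit vector and let $\varsigma=n^{-1/(2\beta)}$. Let $\chi$ be smooth, compactly supported and equal to one on the unit ball. Put
\[
f_\pm(x)=f(x)\mp c_1\varsigma^{\beta-1}\,v\T(x-x^*)\,\chi\big((x-x^*)/\varsigma\big).
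\]
For small $c_1$, both functions are convex and within $\eta$ of $f$ in $C^\beta$. Their minimizers are $\nabla V(\pm c_1\varsigma^{\beta-1}v)$, because these points lie within $o(\varsigma)$ of $x^*$. By Lemma~\ref{le:tilt}(i), they are at least $c\varsigma^{\beta-1}$ apart. Since $\|f_+-f_-\|_\infty\le C\varsigma^\beta$, the Kullback--Leibler divergence between the two laws of the data is at most $Cn\varsigma^{2\beta}=C$. Le Cam's two-point bound completes the proof.
\end{proof}

\begin{remark}[\textbf{Constraints}]
Suppose that $f$ is convex and Lipschitz on a compact convex set with $0$ in its interior, and can be measured only there. Let $\tau(x)$ be the maximum of $1$ and the gauge of the set. As in \cite{fokkema}, consider
\[
\tau(x)f(x/\tau(x))+M(\tau(x)-1).
\]
For large $M$, this is the minimum over $\tau'\ge\tau(x)$ of the jointly convex function $\tau'f(x/\tau')+M(\tau'-1)$. It is convex and Lipschitz on $\R^N$, and near $0$ it has the same conjugate as the constrained problem. One feasible measurement of $f$ yields a measurement of it that satisfies (A2). Our results can therefore be applied to constrained problems, including those with a minimizer on the boundary.
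\end{remark}

\section{Conclusions}\label{sec:conc}

For convex objectives, the rate at which noisy function values locate the minimizer is governed by the smoothness of the conjugate. A Newton RDSA scheme whose Hessian estimate shapes its perturbations converges without any differentiability of $f$, and it identifies the active manifold. Combined with differences in the slope, it gives an asymptotically normal estimate at the optimal smooth rate.

The results are asymptotic in $n$, with $N$ fixed and the budget known in advance. The powers of $\log n$ are large and have not been optimized. We make no claim about practical budgets and report no experiments. Natural next steps are an anytime version, explicit dependence on $N$, and an extension to weakly convex objectives.

\appendix
\section{Proof of Theorem~\ref{th:newton}}\label{app:newton}

It remains to prove \eqref{eq:fast}. Assume without loss of generality that $f(x^*)=0$. Put
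\[
\Lambda_j=\Lambda_{t_j}(\theta_j),\qquad \overline G_j=\E[G_j\mid\F_j],\qquad \zeta_j=G_j-\overline G_j .
\]
Since $t_0=0$ and $\theta_0$ minimizes $K$, we have $\Lambda_0=0$.

\emph{Step 1: the noise.}
Suppose that $\Lambda_j\le b_n$. Then $x_j$ and $A_j$ are bounded by Lemma~\ref{le:near}(ii). The terms of \eqref{eq:G} that involve measurements have norm at most
\[
Ct\,(1+\|d_j\|^2)\big(\|d_j\|+|\xi_j|+|\xi_j^+|+|\xi_j^-|\big).
\]
Given $d_j$, each noise term is sub-Gaussian with parameter $C(1+\|d_j\|)$. Hence $\E[\|\zeta_j\|^2\mid\F_j]\le Ct^2$. For $D=C_2t\ell^2$ with $C_2$ large, we also get
\begin{equation}\label{eq:trunc}
\mathbb P(\|\zeta_j\|>D\mid\F_j)\le n^{-6},\qquad
\big\|\E[\zeta_j\mathbf 1\{\|\zeta_j\|\le D\}\mid\F_j]\big\|\le1/n .
\end{equation}
The second bound follows from the first by the Cauchy--Schwarz inequality, since $\zeta_j$ is centered.

\emph{Step 2: one iteration.}
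Suppose also that $\|\zeta_j\|\le D$. By Lemma~\ref{le:near}(i), $\|\overline G_j\|\le1/4$. So $a\|G_j\|\le2aD\le C/\sqrt n\le r$, and the update is not skipped. Lemmas~\ref{le:unb} and \ref{le:curv} give
\[
\Lambda_{t_j}(\theta_{j+1})\le\Lambda_j-a\|\overline G_j\|^2-a\langle\overline G_j,\zeta_j\rangle+C\ell a^2D^2\le2b_n .
\]
Since $f\ge0$, the minimum of $\Phi_t$ is nondecreasing in $t$. By Lemma~\ref{le:near}(ii) and the definition of $t_j$,
\[
\Lambda_{j+1}-\Lambda_{t_j}(\theta_{j+1})\le(t_{j+1}-t_j)\,\E f(X_{\theta_{j+1}})
\le C\,\frac{t_{j+1}-t_j}{1+t_j}\le\frac{C\ell}{n}\mathbf 1\{j<n/2\},
\]
where the expectation is over $Z$ only.

\emph{Step 3: an exponential moment.}
Let $\mathcal E_j$ be the event that $\Lambda_i\le b_n$ and $\|\zeta_i\|\le D$ for all $i<j$. Let $\lambda=1/(2aD^2)$. When $\Lambda_j\le b_n$, Hoeffding's lemma and \eqref{eq:trunc} give
\[
\E\big[e^{-\lambda a\langle\overline G_j,\zeta_j\rangle}\mathbf 1\{\|\zeta_j\|\le D\}\mid\F_j\big]
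\le\exp\big(\lambda a/n+\lambda a\|\overline G_j\|^2/4\big).
\]
Here $a/n\le a^2D^2$, and $\|\overline G_j\|^2\ge c\Lambda_j/\ell$ by Lemma~\ref{le:near}(i). Put
\[
\kappa=ca/\ell,\qquad \eta_j=C\ell a^2D^2+(C\ell/n)\mathbf 1\{j<n/2\}.
\]
Combining these bounds with Step 2,
\[
\E\big[e^{\lambda\Lambda_{j+1}}\mathbf 1_{\mathcal E_{j+1}}\mid\F_j\big]
\le e^{\lambda\eta_j}\big(e^{\lambda\Lambda_j}\mathbf 1_{\mathcal E_j}\big)^{1-\kappa}.
\]
By Jensen's inequality and induction,
\[
\log\E\big[e^{\lambda\Lambda_j}\mathbf 1_{\mathcal E_j}\big]\le\lambda\sum_{i<j}(1-\kappa)^{j-1-i}\eta_i .
\]

\emph{Step 4: conclusion.}
By Markov's inequality, outside an event of probability $n^{-6}$ we have, on $\mathcal E_j$,
\[
\Lambda_j\le\sum_{i<j}(1-\kappa)^{j-1-i}\eta_i+\frac{6\ell}{\lambda}
\le\frac{C\ell^{14}t^2}{n}+C\ell^{-6}(1-\kappa)^{(j-1-n/2)_+}.
\]
Since $t\le\sqrt n\,\ell^{-10}$, the right side is at most $C\ell^{-6}\le b_n$. Take a union bound over these events and those in \eqref{eq:trunc}. By induction on $j$, with probability at least $1-n^{-4}$ the event $\mathcal E_j$ and the last display hold for all $j\le n$. At $j=n$ the second term is at most $e^{-c\ell^7}$, which proves \eqref{eq:fast}.\qed

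\section{Proofs for the active manifold}\label{app:tilt}

\subsection*{Proof of Lemma~\ref{le:tilt}}

(i) In the coordinates of (A3), $f(x)-p\T x$ equals $g_p(u)+s_p(u,w)$, where
\[
g_p(u)=g(u)-p\T\Psi(u,0),\qquad s_p(u,w)=s(u,w)-p\T\big(\Psi(u,w)-\Psi(u,0)\big).
\]
For small $p$ we have $s_p\ge c\|w\|$. Since $\nabla g(0)=0$ and $\nabla^2g(0)\succ0$, the implicit function theorem gives a strict local minimizer $u_p=O(\|p\|)$ of $g_p$ that is $C^{\beta-1}$ in $p$. By convexity, $\Psi(u_p,0)$ is the unique global minimizer of $f(x)-p\T x$. Thus $\nabla V(p)=\Psi(u_p,0)$, and $V$ is $C^\beta$. Differentiating gives
\[
\nabla^2V(0)=\partial_u\Psi(0)\,[\nabla^2g(0)]^{-1}\,\partial_u\Psi(0)\T,
\]
which is positive definite on the tangent space.

(ii) Near $0$ we have
\begin{equation}\label{eq:qg}
e(\Psi(u,w))\ge c\,(\|u\|^2+\|w\|).
\end{equation}
For $v=\Psi(u,w)-x^*$, both $\|v\|^2$ and $\|(I-P)v\|$ are at most $C(\|u\|^2+\|w\|)$. This proves the two lower bounds in a ball around $x^*$. Outside that ball, convexity gives $e(x^*+v)\ge c\|v\|$.

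If $v=\partial_u\Psi(0)u$ is small, then $x^*+v=\Psi(u,0)+O(\|v\|^2)$. The upper bound follows because $f$ is Lipschitz and $g(u)-g(0)=O(\|u\|^2)$.

(iii) We construct an affine map $T_p$, whose coefficients differ from those of the identity by $O(\|p\|)$, such that
\begin{equation}\label{eq:sym}
|e_p(T_px)-e(x)|\le C\|p\|\,e(x)\qquad\text{for all }x\in\R^N .
\end{equation}
On a small fixed ball $\mathcal B$ around $x^*$, define $\Xi_p(\Psi(u,w))=\Psi(u+u_p,w)$. For $x=\Psi(u,w)$,
\[
e_p(\Xi_px)=\big[g_p(u_p+u)-g_p(u_p)\big]+s_p(u_p+u,w).
\]
We have $\nabla g_p(u_p)=0$ and, because $\beta\ge3$, $\nabla^2g_p(u_p+\cdot)=\nabla^2g+O(\|p\|)$. By Taylor's formula, the bracket equals $g(u)-g(0)+O(\|p\|\|u\|^2)$. By the last condition in (A3), the second term equals $s(u,w)+O(\|p\|\|w\|)$. With \eqref{eq:qg}, this gives
\[
|e_p(\Xi_px)-e(x)|\le C\|p\|\,e(x)\qquad\text{on }\mathcal B .
\]

Since $\Psi$ is $C^3$, the map $\Xi_p$ is within $O(\|p\|)$ of the identity in $C^2(\mathcal B)$. Let $T_p$ be its first-order Taylor polynomial at $x^*$. On $\mathcal B$,
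\[
\|\Xi_px-T_px\|\le C\|p\|\,\|x-x^*\|^2\le C\|p\|\,e(x).
\]
As $e_p$ is Lipschitz, \eqref{eq:sym} holds on $\mathcal B$. Outside $\mathcal B$, the left side of \eqref{eq:sym} is at most $C\|p\|(1+\|x\|)$, while $e(x)\ge c(1+\|x\|)$. This proves \eqref{eq:sym}.

Now let $\theta$ attain $W_t(0)$, and let $\theta'$ be the state with $X_{\theta'}=T_pX_\theta$. By \eqref{eq:energy}, $\theta$ is bounded and $t\,\E e(X_\theta)\le C$. Hence $K(\theta')\le K(\theta)+C\|p\|$, and \eqref{eq:sym} gives
\[
t\,\E e_p(X_{\theta'})\le t\,\E e(X_\theta)+C\|p\| .
\]
Thus $W_t(p)\le W_t(0)+C\|p\|$.

For the reverse inequality, start from a state that attains $W_t(p)$ and apply $T_p^{-1}$. The same argument works, using \eqref{eq:energy} for the tilted objective and the bound $e(T_p^{-1}x)\le e_p(x)/(1-C\|p\|)$.\qed

\subsection*{Proof of Proposition~\ref{pr:gen}}

It suffices to treat one value of $\beta$. We use the following consequence of Verdier's stratification theorem, proved in \cite{bhs}. For a locally Lipschitz semialgebraic $f$, the space $\R^N$ has a finite partition into semialgebraic $C^\beta$ manifolds $M$ such that $f|_M$ is $C^\beta$ and, near each point of $M$,
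\begin{equation}\label{eq:verdier}
\|\Pi_yv-\nabla_Mf(y)\|\le C\|x-y\|\qquad\text{for }y\in M,\ x\notin M,\ v\in\partial f(x).
\end{equation}
Here $\Pi_y$ projects onto the tangent space of $M$ at $y$, and $\nabla_Mf$ is the gradient of $f|_M$.

Let $M$ have dimension $k$ and normal spaces $N_y$. For $y\in M$, the convex set $\partial f(y)$ lies in the affine space $\nabla_Mf(y)+N_y$. Its boundary relative to that space has dimension less than $N-k$. The union of these boundaries over $y\in M$ is a semialgebraic set of dimension less than $N$, and we discard it. We also discard the vectors $p$ for which $f(x)-p\T x$ has a degenerate critical point on $M$. They form a null set by Sard's theorem, applied to the map $(y,\nu)\mapsto\nabla_Mf(y)+\nu$ on the normal bundle.

Let $p$ be a remaining vector. Let $x^*$ minimize $f_p(x)=f(x)-p\T x$, and let $M$ be the manifold that contains it. Take a local parametrization $\psi$ of $M$ with $\psi(0)=x^*$, and identify $\R^{N-k}$ with $N_{x^*}$. Put
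\[
\Psi(u,w)=\psi(u)+w,\qquad g(u)=f_p(\psi(u)),\qquad s(u,w)=f_p(\psi(u)+w)-g(u).
\]
The Hessian $\nabla^2g(0)$ is positive semidefinite and nonsingular, so it is positive definite.

Fix $w\ne0$. Along a segment in $u$, the derivative of $s$ is almost everywhere $(v-\nabla_Mf(\psi(u)))\T D\psi(u)\dot u$ for some $v\in\partial f(\psi(u)+w)$. So \eqref{eq:verdier} gives
\[
|s(u,w)-s(u',w)|\le C\|u-u'\|\,\|w\| .
\]
Finally, $p$ is interior to $\partial f(x^*)$ relative to $\nabla_Mf(x^*)+N_{x^*}$, which gives $s(0,w)\ge c\|w\|$. Hence $s(u,w)\ge(c-C\|u\|)\|w\|$, and (A3) holds near $0$.\qed

\end{document}
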